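# A Short Convergence Proof for a Generalized Newton Method for Discrete-Time Linear Complementarity Systems with a Z-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Yang introduced a generalized Newton method for discrete-time linear complementarity systems with a Z-matrix, in which the complementarity constraint is solved inexactly. If the time step is small and the constraint is solvable on an explicit ball, their method converges and terminates finitely, and it converges Q-linearly when the inner solves are exact. We give a short, self-contained proof of this result under the same hypotheses. The iterates lie in a finite set, so the inner errors eventually have no effect. One inequality then yields existence, uniqueness, the linear rate and finite termination. We also recover the M-matrix characterization of the least element solution. A supplementary claim of Sun and Yang is that $n+1$ iterations suffice when all Newton matrices are M-matrices. We show that it fails for arbitrary inexact inner solves, and we prove it for exact solves and for monotone warm-started ones.

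**Key Words:** linear complementarity system; Z-matrix; least element solution; inexact Newton method; finite termination

**Mathematics Subject Classification (2020):** 90C33; 49M15

## 1 Introduction

We are concerned with the differential linear complementarity system

$$\dot x(t)=Qx(t)+Cy(t)+f(t),\qquad \min\big(y(t),\,Ay(t)+Bx(t)+g(t)\big)=0,\qquad x(0)=x_0. \tag{1.1}$$

Here $Q\in\mathbb R^{m\times m}$, $C\in\mathbb R^{m\times n}$, $B\in\mathbb R^{n\times m}$, and $A\in\mathbb R^{n\times n}$ is a Z-matrix, that is, its off-diagonal entries are nonpositive. The functions $f$ and $g$ are Lipschitz with constants $L_f>0$ and $L_g>0$. The constraint is a linear complementarity problem (ZLCP)

$$v\ge0,\qquad Av+q\ge0,\qquad v^T(Av+q)=0. \tag{1.2}$$

When the feasible region $\mathrm{FEA}(A,q)=\{v\ge 0\mid Av+q\ge0\}$ is nonempty, it has a least element $y(q)$, which solves (1.2).

Take an implicit Euler step from the state $x^{h,l}$ at time $t_l$ to time $t_{l+1}=t_l+h$, and put

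$$b=x^{h,l}+hf(t_{l+1}),\qquad q(u)=Bu+g(t_{l+1}).$$

The step requires a solution of the discrete-time linear complementarity system (DLCS)

$$F(u,v)\triangleq\begin{pmatrix}(I-hQ)u-hCv-b\\ \min(v,\,Av+q(u))\end{pmatrix}=0. \tag{1.3}$$

With the least element selected for $v$, the next state $x^{h,l+1}$ is a solution of

$$H(u)\triangleq(I-hQ)u-hC\,y(q(u))-b=0. \tag{1.4}$$

Chen and Xiang [5] proved that $y(q)$ is Lipschitz continuous and obtained a superlinearly convergent Newton iteration for (1.4). Their iteration evaluates $y(q)$ exactly. Sun and Yang [8] allowed inexact evaluations, with residual tolerances $\eta_k\to0$. Their main result [8, Theorems 3.1 and 3.2] is that the resulting method converges and reaches $x^{h,l+1}$ in finitely many steps, provided that $h$ satisfies an explicit bound and the ZLCP is solvable on an explicit ball. The convergence is Q-linear if all $\eta_k$ vanish.

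The proof in [8], the only one known to us, takes both the solvability of (1.4) and the Lipschitz estimate for $y(q)$ from [5]. It then derives an error bound for the inner problem and sums a perturbed linear recursion. A separate identification of the active indices gives finite termination.

Our proof needs none of these five steps. Each Newton iterate is determined by an index set, so there are finitely many possible iterates. It follows that, from some iteration on, the inexact solve selects an index set which represents $y(q)$ exactly (Proposition 3.2). A comparison of the signs of one affine map at two points gives a contraction inequality for such index sets (Proposition 3.3). These two facts prove the result (Theorem 3.1), including the existence of the solution.

Several ingredients have precedents. That a Newton iteration for a piecewise linear system takes finitely many values is a familiar observation; see Armijo, Bello-Cruz and Haeser [1]. Griewank, Bernt, Radons and Streubel [7, Proposition 5.1] used Clarke's mean value theorem to obtain contraction estimates for Newton's method on piecewise linear maps with exact limiting Jacobians. We treat $y(q)$ as a maximum of linear maps. This is the viewpoint of Howard's algorithm [2], and it is related to the convexity result of Chen and Xiang [4]. Section 2 condenses arguments from [8, Section 2.1]. What we add is the use of finiteness to remove the inexactness, together with a symmetric form of the contraction inequality that also gives existence.

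The last sentence of [8, Theorem 3.2] further asserts that $n+1$ iterations suffice if all Newton matrices are M-matrices. As stated, this is false (Example 4.1). We prove it in Theorem 3.2(ii) under an additional condition, which holds for exact inner solves and for the warm start suggested in [8].

Subsection 1.1 fixes notation. Section 2 describes the least element solution, and Section 3 contains the convergence proof. Section 4 gives the counterexample.

### 1.1 Notation and a preliminary lemma

Inequalities, minima and absolute values are taken componentwise. We use the Euclidean norm and its induced matrix norm, and $U(x,r)$ is the open ball with center $x$ and radius $r$. For $\alpha\subseteq\{1,\dots,n\}$, the symbols $v_\alpha$ and $A_{\alpha\alpha}$ denote the corresponding subvector and principal submatrix. We write $\mathcal I(v)=\{i\mid v_i>0\}$. An M-matrix is a nonsingular Z-matrix with a nonnegative inverse. The empty matrix counts as an M-matrix, with inverse of norm zero.

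Since $A$ is a Z-matrix,

$$v\le w\ \text{ and }\ v_i=w_i\quad\Longrightarrow\quad (Av)_i\ge(Aw)_i. \tag{1.5}$$

The next lemma is classical [6, Section 3.11].

**Lemma 1.1.** *If $\mathrm{FEA}(A,q)\neq\emptyset$, then it has a least element, and this element solves (1.2).*

*Proof.* Let $y$ minimize the sum of the components over the closed set $\mathrm{FEA}(A,q)\subseteq\mathbb R^n_+$. If $v$ is feasible, then so is $\min(y,v)$ by (1.5), and hence $y\le v$. If $y_i$ and $(Ay+q)_i$ were both positive, a small decrease of $y_i$ would preserve feasibility, again by (1.5). □

## 2 The least element solution of ZLCP (1.2)

Call an index set $\alpha$ *admissible* if $A_{\alpha\alpha}$ is an M-matrix. For such a set, let $P_\alpha\in\mathbb R^{n\times n}$ have $A_{\alpha\alpha}^{-1}$ as its $(\alpha,\alpha)$ block and zeros elsewhere. Then $v=-P_\alpha q$ is the unique solution of the linear system

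$$(Av+q)_i=0\quad(i\in\alpha),\qquad v_i=0\quad(i\notin\alpha). \tag{2.1}$$

The approximate solutions used in [8] belong to

$$\mathcal S(A,q)=\{v\in\mathbb R^n\mid v\le y(q),\ \ v_i(Av+q)_i\le0\ \text{ for all } i\}.$$

For $v\in\mathcal S(A,q)$, put $\alpha(v,q)=\{i\mid v_i>(Av+q)_i\}$. The condition on the products gives

$$v_i\ge0\ge(Av+q)_i\quad(i\in\alpha(v,q)),\qquad v_i\le0\le(Av+q)_i\quad(i\notin\alpha(v,q)). \tag{2.2}$$

**Lemma 2.1.** *Let $\mathrm{FEA}(A,q)\ne\emptyset$ and $y=y(q)$.*

*(i) If $\alpha$ is admissible, then $-P_\alpha q\le y$, with equality whenever $-P_\alpha q$ is feasible.*

*(ii) Every subset of $\mathcal I(y)$ is admissible, and $y=-P_{\mathcal I(y)}q$.*

*(iii) If $v\in\mathcal S(A,q)$, then $\alpha(v,q)$ is admissible.*

*Proof.* (i) We have $A_{\alpha\alpha}y_\alpha+q_\alpha\ge(Ay+q)_\alpha\ge0$. Multiplication by $A_{\alpha\alpha}^{-1}\ge0$ gives the inequality on $\alpha$. Outside $\alpha$ it reads $0\le y_i$. A feasible vector below $y$ must equal $y$.

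(ii) Let $\alpha\subseteq\mathcal I(y)$, and let $z$ vanish outside $\alpha$ and satisfy $A_{\alpha\alpha}z_\alpha\ge0$. Choose $\delta>0$ so small that $w=\min(y,y+\delta z)\ge0$. By (1.5),

$$(Aw+q)_i\ge\begin{cases}(Ay+q)_i\ge0,& z_i\ge0,\\ (Ay+q)_i+\delta(Az)_i\ge0,& z_i<0,\end{cases}$$

where the second case uses $i\in\alpha$. Thus $w$ is feasible, so $w\ge y$ and $z\ge0$. We have shown that $A_{\alpha\alpha}z_\alpha\ge0$ implies $z_\alpha\ge0$. Hence $A_{\alpha\alpha}$ has trivial kernel and a nonnegative inverse. Finally, $y$ solves (2.1) with $\alpha=\mathcal I(y)$.

(iii) Suppose that $i\in\alpha(v,q)$ and $y_i=0$. Then $v_i=0$, by (2.2) and $v\le y$. Now (1.5) gives $(Av+q)_i\ge(Ay+q)_i\ge0=v_i$, a contradiction. So $\alpha(v,q)\subseteq\mathcal I(y)$, and (ii) applies. □

The characterization in [8, Theorem 2.1] follows at once, without any assumption on the diagonal of $A$ or the signs of $q$.

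**Theorem 2.1.** *A solution $v$ of ZLCP (1.2) is the least element solution if and only if $A_{\mathcal I(v)\mathcal I(v)}$ is an M-matrix.*

*Proof.* Necessity follows from Lemma 2.1(ii). Conversely, if $\mathcal I(v)$ is admissible, then $v=-P_{\mathcal I(v)}q$ by (2.1), and Lemma 2.1(i) gives $v=y(q)$. □

## 3 Convergence of the generalized Newton method for DLCS (1.3)

We first recall the method of [8].

**Algorithm 3.1.**

0. Choose tolerances $\eta_k\ge0$ with $\eta_k\to0$. Set $u^0=x^{h,l}$ and $k=0$.

1. With $q^k=q(u^k)$, choose any $\bar v^k\in\mathcal S(A,q^k)$ whose residual $r^k=\min(\bar v^k,A\bar v^k+q^k)$ satisfies $\|r^k\|\le\eta_k$.

2. Put $\alpha_k=\alpha(\bar v^k,q^k)$. Let $D_k$ be the diagonal matrix with ones on $\alpha_k$ and zeros elsewhere. Solve
$$G_k\begin{pmatrix}\Delta u\\ \Delta v\end{pmatrix}=-F(u^k,\bar v^k),\qquad G_k=\begin{bmatrix}I-hQ&-hC\\ D_kB&I-D_k+D_kA\end{bmatrix}. \tag{3.1}$$

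3. Set $u^{k+1}=u^k+\Delta u$ and $v^{k+1}=\bar v^k+\Delta v$. Increase $k$ by one and return to Step 1.

In [8] the iteration is stopped once $\|\min(v^{k+1},Av^{k+1}+q^{k+1})\|\le\epsilon$, for a given $\epsilon\ge0$. We study the sequence without this test. Under the hypotheses of Theorem 3.1, the test is eventually met even for $\epsilon=0$.

The constants of [8] are

$$L_A=\max\{\|A_{\alpha\alpha}^{-1}\|\mid A_{\alpha\alpha}\text{ is nonsingular}\},\qquad \kappa=\|Q\|+L_A\|C\|\|B\|,$$

and, for $h\kappa<1$,

$$\gamma=\frac{h\big(\|Qx^{h,l}+f(t_l)\|+L_A\|C\|\|Bx^{h,l}+g(t_l)\|+L_fh+L_g\|B\|^{-1}\big)}{1-h\kappa},$$

$$\tau=\frac{2h(1+L_A)(1+\|A\|)\|C\|\|B\|}{1-h\kappa}.$$

If $B=0$, we read $\gamma=\infty$. We shall work with

$$\rho=\frac{2hL_A\|C\|\|B\|}{1-h\kappa}\le\tau .$$

Let $\Omega$ be the set of those $u$ for which (1.2) is solvable with $q=q(u)$. This is the domain of $H$. An admissible set $\alpha$ is called *exact at* $u\in\Omega$ if

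$$-P_\alpha q(u)=y(q(u)).$$

By Lemma 2.1(ii), every point of $\Omega$ has an exact set. For admissible $\alpha$, define the affine map

$$H_\alpha(u)=(I-hQ)u+hCP_\alpha q(u)-b .$$

It agrees with $H$ wherever $\alpha$ is exact.

Suppose that $u^k\in\Omega$. Then Step 1 can be carried out, for example with $\bar v^k=y(q^k)$, and every permitted choice gives an admissible $\alpha_k$ by Lemma 2.1(iii). At $(u^k,\bar v^k)$, the map $F$ agrees with the affine map

$$F_k(u,v)=\begin{pmatrix}(I-hQ)u-hCv-b\\ (I-D_k)v+D_k(Av+q(u))\end{pmatrix},$$

whose matrix is $G_k$. Thus Steps 2 and 3 say that $F_k(u^{k+1},v^{k+1})=0$. By (2.1), this is equivalent to

$$H_{\alpha_k}(u^{k+1})=0,\qquad v^{k+1}=-P_{\alpha_k}q(u^{k+1}). \tag{3.2}$$

The next three propositions use the following hypothesis of [8].

**Assumption 3.1.** *We have $h\kappa<1$ and $U(x^{h,l},\gamma)\subseteq\Omega$.*

**Proposition 3.1.** *Let Assumption 3.1 hold. For each admissible $\alpha$, the map $H_\alpha$ has a unique zero $u_\alpha$. This zero lies in $U(x^{h,l},\gamma)$, and*

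$$(1-h\kappa)\|u-u_\alpha\|\le\|H_\alpha(u)\|\qquad\text{for all }u\in\mathbb R^m. \tag{3.3}$$

*Algorithm 3.1 is well defined, and $u^{k+1}=u_{\alpha_k}$ for all $k$.*

*Proof.* The matrix of $H_\alpha$ is $I-h(Q-CP_\alpha B)$, and $\|Q-CP_\alpha B\|\le\kappa$. Hence $\|H_\alpha(u)-H_\alpha(u')\|\ge(1-h\kappa)\|u-u'\|$. So $H_\alpha$ is bijective and (3.3) holds. Moreover,

$$\begin{aligned}\|H_\alpha(x^{h,l})\|&=h\,\|Qx^{h,l}+f(t_{l+1})-CP_\alpha q(x^{h,l})\|\\ &\le h\big(\|Qx^{h,l}+f(t_l)\|+L_fh+L_A\|C\|\|Bx^{h,l}+g(t_l)\|+hL_A\|C\|L_g\big)\\ &<(1-h\kappa)\gamma,\end{aligned}$$

because $hL_A\|C\|\|B\|\le h\kappa<1$. By (3.3), $u_\alpha\in U(x^{h,l},\gamma)\subseteq\Omega$. Since $u^0\in\Omega$, the last assertion follows from (3.2) by induction. □

The iterates therefore lie in a finite set. This disposes of the inner errors.

**Proposition 3.2.** *Let Assumption 3.1 hold. Then $\alpha_k$ is exact at $u^k$ for all sufficiently large $k$, and for every $k$ with $\eta_k=0$.*

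*Proof.* The pairs $(u^k,\alpha_k)$ range over a finite set. So, for all large $k$, the pair $(u^k,\alpha_k)$ is one that occurs infinitely often. Let $(u,\alpha)$ be such a pair, and let $k$ run through its occurrences. Then

$$(A\bar v^k+q(u))_i=r^k_i\quad(i\in\alpha),\qquad \bar v_i^k=r_i^k\quad(i\notin\alpha).$$

This is the nonsingular system (2.1) with right-hand side $r^k\to0$. Hence $\bar v^k\to v=-P_\alpha q(u)$, and $\min(v,Av+q(u))=\lim r^k=0$. Thus $v$ is feasible, and $\alpha$ is exact at $u$ by Lemma 2.1(i).

If $\eta_k=0$, then $r^k=0$. In this case $\bar v^k=-P_{\alpha_k}q^k$ is itself feasible, and Lemma 2.1(i) applies directly. □

**Proposition 3.3.** *Let Assumption 3.1 hold, let $u\in\Omega$, and let $\alpha,\beta$ be admissible. If one of the two sets is exact at $u$ and the other is exact at $u_\beta$, then*

$$\|u_\alpha-u_\beta\|\le\rho\,\|u-u_\beta\|.$$

*Proof.* Put $d(z)=(P_\alpha-P_\beta)q(z)$. By Lemma 2.1(i), $d\le0$ where $\alpha$ is exact, and $d\ge0$ where $\beta$ is exact. So one of $d(u)$ and $d(u_\beta)$ is nonnegative and the other is nonpositive. Therefore $|d(u_\beta)|\le|d(u_\beta)-d(u)|$, and

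$$\|d(u_\beta)\|\le\|(P_\alpha-P_\beta)B(u_\beta-u)\|\le2L_A\|B\|\|u-u_\beta\|.$$

Since $H_\alpha(u_\beta)=H_\alpha(u_\beta)-H_\beta(u_\beta)=hC\,d(u_\beta)$, the claim follows from (3.3). □

We can now prove the main result of [8].

**Theorem 3.1.** *Let Assumption 3.1 hold, and suppose that $\tau<1$, or merely that $\rho<1$.*

*(i) Equation (1.4) has exactly one solution $x^{h,l+1}$ in $\Omega$, and it lies in $U(x^{h,l},\gamma)$.*

*(ii) For all sufficiently large $k$, and for every $k$ with $\eta_k=0$, the iterates of Algorithm 3.1 satisfy*
$$\|u^{k+1}-x^{h,l+1}\|\le\rho\,\|u^k-x^{h,l+1}\|.$$
*In particular, $u^k\to x^{h,l+1}$, and the convergence is Q-linear from the start if all $\eta_k$ vanish.*

*(iii) For all sufficiently large $k$, we have $u^k=x^{h,l+1}$ and $v^k=y(q(x^{h,l+1}))$.*

*Proof.* (i) Consider the pairs $(\alpha,\beta)$ of admissible sets with $\alpha$ exact at $u_\beta$. There are finitely many, and there is at least one because $u_\emptyset\in\Omega$. Choose a pair that minimizes $\|u_\alpha-u_\beta\|$, and let $\sigma$ be exact at $u_\alpha$. Minimality and Proposition 3.3, applied to the sets $\sigma,\alpha$ and the point $u_\beta$, give

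$$\|u_\alpha-u_\beta\|\le\|u_\sigma-u_\alpha\|\le\rho\,\|u_\beta-u_\alpha\|.$$

Hence $u_\alpha=u_\beta$. So $\alpha$ is exact at $u_\alpha$, and $x^{h,l+1}\triangleq u_\alpha\in U(x^{h,l},\gamma)$ solves (1.4).

Because $\alpha$ is exact at $u_\alpha$, Proposition 3.3 also gives

$$\|u_\sigma-x^{h,l+1}\|\le\rho\,\|u-x^{h,l+1}\|\qquad\text{for every }u\in\Omega\text{ and every }\sigma\text{ exact at }u. \tag{3.4}$$

If $u$ solves (1.4) and $\sigma$ is exact at $u$, then $u=u_\sigma$, and (3.4) forces $u=x^{h,l+1}$.

(ii) By Proposition 3.2, for the stated $k$ we may take $u=u^k$ and $\sigma=\alpha_k$ in (3.4).

(iii) A convergent sequence in a finite set is eventually constant. For large $k$, the set $\alpha_k$ is therefore exact at $u^k=u^{k+1}=x^{h,l+1}$, and (3.2) gives $v^{k+1}=y(q(x^{h,l+1}))$. □

**Remark 3.1.** Assumption 3.1 and $\tau<1$ are precisely the hypotheses of [8, Theorem 3.1]. The smaller constant $\rho$ already appears inside the proof of that theorem, in [8, (3.30)], and we do not claim it as new.

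The finite termination theorem of [8] is stated without a bound on $h$. Part (i) below proves it in that form, and part (ii) is the corrected iteration bound. Part (ii) uses the standard growth of index sets for M-matrices (compare [2] and [8, Section 2.2]), with an extra argument for the first step.

**Theorem 3.2.** *Let $h>0$ be arbitrary. Suppose that Algorithm 3.1 is well defined, in the sense that $u^k\in\Omega$ and $G_k$ is nonsingular for all $k$.*

*(i) If $\{u^k\}$ converges, then $u^k$ equals the limit for all sufficiently large $k$.*

*(ii) Suppose that every $G_k$ is an M-matrix and that*
$$\bar v^k\ge v^k\qquad\text{for all }k\ge1. \tag{3.5}$$
*Then there is $K\le n+1$ such that $u^K$ solves (1.4) and $(u^k,v^k)=(u^K,y(q^K))$ for all $k\ge K$.*

*Proof.* (i) The point $z^{k+1}=(u^{k+1},v^{k+1})$ is the unique zero of $F_k$, so it depends only on $\alpha_k$. The iterates thus lie in a finite set.

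(ii) Let $k\ge1$. As $G_k$ is a Z-matrix, $C\ge0$. From $F_{k-1}(z^k)=0$, (3.5) and (2.2), we get

$$-F(u^k,\bar v^k)=\begin{pmatrix}hC(\bar v^k-v^k)\\-r^k\end{pmatrix}\ge0 .$$

Hence $(\Delta u,\Delta v)\ge0$ in (3.1), and

$$v^k\le\bar v^k\le v^{k+1}. \tag{3.6}$$

Moreover, $v_i^{k+1}>0$ for $i\in\alpha_k$. Otherwise (2.2) and (3.6) give $\bar v_i^k=\Delta v_i=0$, and then $r_i^k<0$ by the definition of $\alpha_k$. Row $m+i$ of (3.1) would have a nonpositive left side and a positive right side. Thus $\bar v_i^{k+1}\ge v_i^{k+1}>0$ for $i\in\alpha_k$, and (2.2) yields $\alpha_k\subseteq\alpha_{k+1}$.

Suppose that all the inclusions $\alpha_1\subseteq\dots\subseteq\alpha_{n+1}$ are strict. Then $\alpha_1=\emptyset$ and $\alpha_{n+1}=\{1,\dots,n\}$, so

$$v^1\le\bar v^1\le0\le A\bar v^1+q^1,\qquad v^{n+2}>0 .$$

For $i\in\alpha_0$, we have $(Av^1+q^1)_i=0$. For $i\notin\alpha_0$, we have $v_i^1=0=\bar v^1_i$, and (1.5) gives $(Av^1+q^1)_i\ge0$. Consequently,

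$$G_{n+1}(z^1-z^{n+2})=F_{n+1}(z^1)=\begin{pmatrix}0\\Av^1+q^1\end{pmatrix}\ge0 .$$

This implies $v^{n+2}\le v^1\le0$, a contradiction.

Therefore $\alpha_{K-1}=\alpha_K$ for some $K$ with $2\le K\le n+1$, and so $z^{K+1}=z^K$. By (3.6), $\bar v^K=v^K$. The Newton step at iteration $K$ is then zero, so $F(z^K)=0$. Thus $v^K$ is feasible and belongs to $\mathcal S(A,q^K)$, which gives $v^K=y(q^K)$ and $H(u^K)=0$. Whenever $z^k=z^K$, the inequalities $v^k\le\bar v^k\le y(q^k)$ force $\bar v^k=v^k$, and the step is again zero. □

**Remark 3.2.** Condition (3.5) holds for exact inner solves. Indeed, then $\bar v^k=y(q^k)\ge-P_{\alpha_{k-1}}q^k=v^k$ by Lemma 2.1(i). It also holds for any inner solver that starts at $v^k$ and has nondecreasing iterates. The warm start suggested in [8, Remark 3.2] is of this kind.

## 4 An example

Condition (3.5) cannot simply be dropped from Theorem 3.2(ii), even under the hypotheses of Theorem 3.1.

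**Example 4.1.** Let $m=1$, $n=3$, $Q=0$, $f\equiv0$, $x^{h,l}=0$, and

$$A=\begin{pmatrix}1&0&0\\-1&1&0\\0&-1&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\-1\end{pmatrix},\qquad C=(0,0,1),\qquad g\equiv\begin{pmatrix}-1\\0\\0\end{pmatrix}.$$

Then $\Omega=\mathbb R$ and $y(q(u))=(1,1,\max(1+u,0))^T$. Take $h\in(0,1)$ so small that $h\kappa<1$ and $\tau<1$. The solution of (1.4) is $x^{h,l+1}=h/(1-h)$.

For every choice of $D_k$,

$$0\le I-G_k\le\begin{pmatrix}0&0&0&h\\0&0&0&0\\0&1&0&0\\1&0&1&0\end{pmatrix}.$$

The matrix on the right has spectral radius $\sqrt h<1$. By the Neumann series, every $G_k$ is an M-matrix.

Fix $N\ge4$. Let $\eta_k=1$ for $k<N$ and $\eta_k=0$ for $k\ge N$. If $k<N$ and $u^k=0$, then Step 1 permits $\bar v^k=(1,0,0)^T$, because $A\bar v^k+q^k=(0,-1,0)^T$. This is also the output of the inner solver [8, Algorithm 2.1] when it is started at zero with its optional index set $\beta^0$ empty. We obtain

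$$\alpha_k=\{1,2\},\qquad u^{k+1}=0,\qquad v^{k+1}=(1,1,0)^T.$$

The residual of this new iterate has norm $1$, so no stopping test with $\epsilon<1$ is met.

Hence $u^0=\dots=u^N=0$. At $k=N$, the exact solve gives $\alpha_N=\{1,2,3\}$ and $u^{N+1}=h/(1-h)$. The solution is first reached at iteration $N+1>n+1$, and $N$ can be arbitrarily large.

## 5 Concluding remarks

Under the hypotheses of Sun and Yang, the convergence and finite termination of their method follow from two facts. The least element is the largest of the finitely many vectors $-P_\alpha q$ with $\alpha$ admissible, and each Newton iterate depends only on an index set. The tolerances need only tend to zero, and no quantitative estimate of the inner error is required.

An iteration bound in terms of $n$ alone needs more information about the inner solves. When the Newton matrices are M-matrices, the condition $\bar v^k\ge v^k$ is sufficient.
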